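\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\bar{\mathbf p}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Deterministic line-search descent under an angle condition\\
can be exponentially slow in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many line searches are needed to minimize a convex function on $\R^n$,
with a Lipschitz gradient and a bounded initial level set, when the cosine of the angle between
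each search direction and the negative gradient must be at least $c>0$. We consider
deterministic descent methods that may use all derivatives at their iterates, and all values on
each search line that are no lower than the accepted one. This includes the directional proximal
point method (DPPM) and methods with exact line search. For fixed $n\ge2$ and $c$, every such
method needs $\Omega(\log^{n-1}(1/\epsilon))$ line searches in the worst case to reach relative
accuracy $\epsilon$. We construct a DPPM that attains this order whenever
$c\le\frac12n^{-3/2}$. Without the angle condition, $O(n^2\log(n/\epsilon))$ line searches
suffice. The gap is exponential in the dimension: for an accuracy of $O(n^3)$ digits, any
$c\ge e^{-n^2}$ raises the cost from $O(n^5)$ to at least $2^{n-1}$. The hard functions are
infinitely differentiable, and their Hessians stay within ten percent of a diagonal matrix known
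to the method.
\end{abstract}

\section{Introduction}

Line-search methods minimize a function of many variables through a sequence of one-dimensional
problems. Throughout the paper, $n\ge2$ and $\bx^0=0$. We write $\Gamma(n,L,D)$ for the class of
convex functions $f:\R^n\to\R$ with $L$-Lipschitz gradient for which
$\Omega_0=\{\bx\mid f(\bx)\le f(\bx^0)\}$ has diameter at most $D$. An iteration chooses a unit
direction $\bp_k$ and a step-size $w_k\ge0$ such that
\begin{equation}\label{update}
\bx^{k+1}=\bx^k+w_k\bp_k,\qquad f(\bx^{k+1})\le f(\bx^k).
\end{equation}
The directional proximal point method (DPPM) of Chung, Ho and Hwang \cite{CHH} takes a parameter
$t_k>0$ and sets
\begin{equation}\label{dppm}
w_k=\arg\min_{w\ge0}\ \frac{w^2}{2t_k}+f(\bx^k+w\bp_k).
\end{equation}
Their aim is to obtain the speed of the proximal point method from subproblems in one variable.
Their convergence analysis assumes gradient-related directions. They also prove a superlinear
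rate for quadratic functions, and expect similar behavior for other smooth functions.

The standard quantitative way to keep directions gradient-related is the angle condition
\begin{equation}\label{angle}
-\nabla f(\bx^k)^\top\bp_k\ \ge\ c\,\|\nabla f(\bx^k)\|.
\end{equation}
Newton-type methods can enforce it by limiting the condition number of a modified Hessian, and
conjugate gradient methods by restarting. When $c$ is small, it looks like a harmless safeguard.
We ask how fast the best method satisfying \eqref{update} and \eqref{angle} can be.

We call such a method $c$-admissible if it is deterministic and uses only local information at
its iterates and values on its search lines that are no lower than the accepted ones
(Section~\ref{sec:step} gives the definition). Memory and arithmetic are unlimited. For
$0<\epsilon\le\frac12$, let $K(n,c,\epsilon)$ be the least $K$ for which some $c$-admissible
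method achieves
\[
f(\bx^K)-f^*\le\epsilon LD^2\qquad\text{for all }f\in\Gamma(n,L,D).
\]
By scaling, this number does not depend on $L$ or $D$. The case $c=0$ places no restriction on
descent directions. We prove the following.
\begin{itemize}
\item For fixed $n$ and fixed $0<c\le\frac12n^{-3/2}$,
\[
K(n,c,\epsilon)=\Theta\big(\log^{n-1}(1/\epsilon)\big)\qquad(\epsilon\to0).
\]
A DPPM with a constant parameter attains the upper bound. The lower bound holds for every
$c\in(0,1]$. In contrast, $K(n,0,\epsilon)=O(n^2\log(n/\epsilon))$.

\item The angle condition rules out a complexity polynomial in $n$ and $\log(1/\epsilon)$, even
if $c$ is as small as $e^{-n^2}$. At accuracy $\epsilon=e^{-Cn^3}$, with $C$ an absolute
constant, it raises the number of line searches from $O(n^5)$ to at least $2^{n-1}$.

\item Polynomial complexity returns if $c$ is tied to a power of the accuracy. For
$c=\epsilon^\gamma/(4n^3)$ with $0<\gamma\le1$, the optimal exponent of $\log(1/\epsilon)$ is
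$\min\{n-1,\lceil1/\gamma\rceil\}$ to within a factor of two.
\end{itemize}
For strongly convex functions with a large condition number $\kappa$, with $\epsilon\le1/\kappa$
and with $n,c$ as in the first item, the optimal order is $\log^{n-2}\kappa\cdot\log(1/\epsilon)$.

The lower bound comes from nested valleys whose curvatures are widely separated. The angle
condition lets a method advance along a flat coordinate only after it has minimized almost
exactly over all the steeper ones. A small perturbation of the function spoils this minimization
whenever the method advances. Each coordinate therefore multiplies the work by a logarithmic
factor.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:updates} describes the
admissible step-sizes and our choice of direction. Section~\ref{sec:upper} presents and analyzes
the algorithm. Section~\ref{sec:lower} constructs the hard functions, and
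Section~\ref{sec:rates} derives the rates. Section~\ref{sec:conclusions} concludes. Three lemmas
are proved in the appendices.

\medskip
\noindent\textbf{Notation:}\\
$\bullet$ $\|\cdot\|$ is the Euclidean or operator norm, and $B(\bz,r)$ is an open ball.\\
$\bullet$ $\be_1,\dots,\be_n$ is the standard basis, and $f^*=\min f$.\\
$\bullet$ $\Pi_E$ is the orthogonal projection onto a subspace $E$.\\
$\bullet$ $P_j$ is the projection onto the first $j$ coordinates, with $P_0=0$ and
$P_j^\perp=I-P_j$.

\section{Related works}\label{sec:related}

The angle condition underlies the classical convergence theory of Zoutendijk and Wolfe. With
Wolfe steps, it forces the gradients to tend to zero whenever $f$ is bounded below and has a
Lipschitz gradient \cite[Section 3.2]{NW}. Bertsekas \cite[Proposition 1.2.1]{Ber} treats
gradient-related directions with exact or Armijo steps. Cartis, Sampaio and Toint \cite{CST} give
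upper complexity bounds for gradient-related methods. These results hold for every choice of
directions, and so do not tell how much the best choice can gain.

For unrestricted methods, Nemirovski and Yudin \cite{NY} showed that convex minimization in
dimension $n$ to high accuracy takes on the order of $n\log(1/\epsilon)$ oracle calls. We know of
no earlier result separating methods with an angle condition from unrestricted methods in fixed
dimension. Recent bounds for the gradient direction, such as the optimality of the silver rate
for predetermined step-sizes \cite{JH} and its improvement by adaptive ones \cite{Adaptive}, are
dimension-free. Jarre \cite{Jarre} proved an exponential lower bound on the number of segments in
descent paths for Nesterov's Chebyshev--Rosenbrock function. That function is not convex, and the
obstruction is geometric. Ours is a lack of information, and it arises for nearly quadratic
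convex functions.

Our lower bound uses the resisting oracle principle of \cite{NY}. Our algorithm combines three
known ideas. The first is the ellipsoid method with shallow cuts \cite{NY,GLS}. The second is to
obtain a cut through a proposed point by searching on the line that joins it to the best iterate;
see Bubeck and Lee \cite{BL}. The third is recursive minimization over slices, as in the ravine
method \cite{GT} and multidimensional dichotomy \cite{Gladin}. What we add is a choice of slices,
along the short axes of the ellipsoid, that makes every step satisfy \eqref{update} and
\eqref{angle}.

\section{Characterizing updates under the angle condition}\label{sec:updates}

\subsection{Admissible step-sizes}\label{sec:step}

All objectives in this subsection are convex and $C^1$, with bounded level sets. For a run on $f$,
let
\[
S_k=\{\bx\in\bx^k+\R\bp_k\mid f(\bx)\ge f(\bx^{k+1})\}.
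\]
This set contains $\bx^k$ and $\bx^{k+1}$. A deterministic method is \emph{$c$-admissible} on a
class of objectives if its runs satisfy \eqref{update} and \eqref{angle}, and the following holds
for all $f,\tilde f$ in the class and all $k$.

\medskip
\noindent(LOC) If $\tilde f=f$ in a neighborhood of $\{\bx^0,\dots,\bx^k\}$ and on
$S_0\cup\dots\cup S_k$, then the runs on $f$ and $\tilde f$ have the same directions
$\bp_0,\dots,\bp_k$ and the same iterates $\bx^0,\dots,\bx^{k+1}$.

\medskip
A method that has stopped takes $w_k=0$. In (LOC), the two runs also have the same sets $S_i$,
$i\le k$. Indeed, the complement of $S_i$ in its line is empty or a bounded open interval. At the
two ends of this interval, $f$ has the value $f(\bx^{i+1})$ and nonzero slopes. The convex
function $\tilde f$ has the same values and slopes there, so it too is smaller inside.

For a diagonal matrix $H\succeq I$, let $\cF_H$ be the class of $C^\infty$ functions with
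\[
0.9H\preceq\nabla^2f\preceq1.1H
\]
whose minimizer satisfies $(\bx^*)^\top H\bx^*\le4$. For these functions,
$f(\bx^0)-f^*\le2.2$, and $\Omega_0$ has diameter at most $2\sqrt{2.2/0.45}<5$. Our lower bounds
require admissibility only on $\cF_H$.

\begin{lem}\label{lem:rules}
Suppose that $\bp_k$ and the parameters of the $k$th line search are determined by the
restrictions of $f$ to arbitrarily small neighborhoods of $\bx^0,\dots,\bx^k$ and to
$S_0,\dots,S_{k-1}$. Then (LOC) holds for\\
(i) the DPPM step \eqref{dppm}, with any $t_k>0$;\\
(ii) exact line search;\\
(iii) any search that evaluates $f$ at finitely many points of the line and returns the best one.\\
On $\cF_H$, it also holds for\\
(iv) the Armijo rule with any initial step, halving, and a sufficient-decrease constant
$c_1\le\frac16$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:rules}.
\end{proof}

\subsection{Direction toward the center of an ellipsoid}

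Let $E$ be a subspace of dimension $j\ge2$. Let $\cE\subset\bz+E$ be an ellipsoid with center
$\bz$, orthonormal axes $\bv_1,\dots,\bv_j$ and semi-axes $a_1\ge\dots\ge a_j>0$. Put
\[
W(\bg)=\max_{\by\in\cE}\bg^\top(\by-\bz)=\Big(\sum_{i=1}^j a_i^2(\bv_i^\top\bg)^2\Big)^{1/2}.
\]
Consider $\bx\in\bz+E$ with $\bg=\nabla f(\bx)$ and $W(\bg)>0$. We say that $\bx$ \emph{cuts}
$\cE$ if
\begin{equation}\label{cut}
\bg^\top(\bx-\bz)\le W(\bg)/(2n).
\end{equation}
The next lemma is a form of the shallow-cut estimate \cite{GLS}.

\begin{lem}\label{lem:cut}
If $\bx$ cuts $\cE$, then $\{\by\in\cE\mid\bg^\top(\by-\bx)\le0\}$ lies in an ellipsoid whose
$j$-dimensional volume is at most $e^{-1/(16n)}$ times that of $\cE$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\begin{lem}\label{lem:center}
Suppose that $\bx\in\cE$ has $W(\bg)>0$ and does not cut $\cE$. Let
$\bp=(\bz-\bx)/\|\bz-\bx\|$, and let $\bu$ be the DPPM update along $\bp$ with parameter $t$. Then
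\[
-\bg^\top\bp\ge\frac{W(\bg)}{2na_1}
\qquad\text{and}\qquad
\nabla f(\bu)^\top(\bu-\bz)\le\frac{a_1^2}{4t}.
\]
\end{lem}
\begin{proof}
The first inequality follows from the failure of \eqref{cut} and $\|\bz-\bx\|\le a_1$. Thus $\bp$
is a descent direction, and $\bu=\bx+w\bp$ satisfies $\nabla f(\bu)^\top\bp=-w/t$. Hence
$\nabla f(\bu)^\top(\bu-\bz)=w(\|\bz-\bx\|-w)/t\le a_1^2/(4t)$.
\end{proof}

The direction toward the center therefore satisfies an angle condition once the gradient has a
substantial component along the long axes. We arrange this by first minimizing along the short
axes.

\section{Algorithm and convergence analysis}\label{sec:upper}

Let $0\le c\le\frac12n^{-3/2}$, and set
\[
\beta=2n^{3/2}c\le1,\qquad t=\frac{n^4}{L\epsilon^2}.
\]
A subspace $E$ is \emph{active} at $\bx$ if $E\ne\{0\}$ and
\[
\|\Pi_E\nabla f(\bx)\|^2\ge\frac{\dim E}{n}\,\|\nabla f(\bx)\|^2.
\]
Algorithm 1 is the call $\textsc{Reduce}(\R^n,D)$ of the procedure below. All calls share the
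current iterate $\bx$, and an update is a DPPM step with parameter $t$. The whole computation
stops as soon as $\|\nabla f(\bx)\|\le\epsilon LD$.

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1:} the procedure $\textsc{Reduce}(E,a)$
\smallskip
\hrule
\begin{enumerate}
\item If $E$ is not active, return.
\item If $\dim E=1$, update $\bx$ along $-\Pi_E\nabla f(\bx)$ and return.
\item Set $G=\{\by\in\bx+E\mid\|\by-\bx\|\le a\}$.
\item Let $\cE$ be the ellipsoid of least volume in $\bx+E$ containing $G$, with center $\bz$, axes
$\bv_i$ and semi-axes $a_i$. Set $E'=\operatorname{span}\{\bv_i\mid a_i<\beta a_1\}$.
\item Call $\textsc{Reduce}(E',\min\{D,2\beta a_1\})$. If $E$ is no longer active, return.
\item If $\bx$ does not cut $\cE$, update $\bx$ along $\bz-\bx$. If $E$ is no longer active, return.
\item Replace $G$ by $\{\by\in G\mid\nabla f(\bx)^\top(\by-\bx)\le0\}$ and go to Step 4.
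\end{enumerate}
\hrule
\medskip

\begin{thm}\label{thm:upper}
Let $f\in\Gamma(n,L,D)$, $0\le c\le\frac12n^{-3/2}$ and $T=16n^2\ln(\sqrt n/\epsilon)+1$.
Algorithm 1 is $c$-admissible, and it stops at a point with $f(\bx)-f^*\le\epsilon LD^2$. The
number of updates is at most\\
(i) $3T^{n-1}$;\\
(ii) $2T^m$, if $m\ge1$ is an integer with $(4n^{5/2}c)^m\le\epsilon/\sqrt n$;\\
(iii) $T$, if $c=0$.
\end{thm}
\begin{proof}
Put $r_*=\epsilon D/\sqrt n$ and $\bg=\nabla f(\bx)$. Let
$\Omega_E=\{\by\in\bx+E\mid f(\by)\le f(\bx)\}$. During a call, $\bx$ stays in one translate of
$E$, and $\Omega_E$ can only shrink.

If $E$ is active and the computation has not stopped, then $\|\Pi_E\bg\|>Lr_*$. For $\bv\in E$,
\[
f(\bx+\bv)\le f(\bx)+\frac L2\Big(\|\bv+\Pi_E\bg/L\|^2-\|\Pi_E\bg/L\|^2\Big).
\]
Consequently,
\begin{equation}\label{ball}
\text{while $E$ is active, $\Omega_E$ contains a ball of $\bx+E$ with radius larger than $r_*$.}
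\end{equation}

We claim that every call begins with $\Omega_E$ within distance $a$ of $\bx$, and maintains
$\Omega_E\subset G$. The first call begins in this way by the definition of $D$. Step 7 preserves
the inclusion by convexity. In Step 5, $\Omega_{E'}$ lies in $\cE\cap(\bx+E')$, whose diameter is
at most $2\beta a_1$, and also in $\Omega_0$. This proves the claim, and in particular
$\bx\in\cE$.

Each set $G$ is formed while $E$ is active, so \eqref{ball} shows that it contains a ball of
radius $r_*$. John's theorem \cite{John} states that shrinking $\cE$ about its center by the
factor $1/\dim E$ gives a subset of $G$. Thus, with $j=\dim E$,
\begin{equation}\label{axes}
r_*\le a_j\le a_1\le na\le nD.
\end{equation}

A call returns only when its subspace is inactive. This needs checking only in Step 2. After that
update, $\|\Pi_E\bg\|=w/t\le D/t<Lr_*$, so either $E$ is inactive or the computation stops.

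We next verify \eqref{angle}. In Step 2, the cosine is at least $n^{-1/2}\ge c$. At the start of
Step 6, $E$ is active, $E'$ is inactive, and $\dim E'\le j-1$. The component of $\bg$ along the
axes with $a_i\ge\beta a_1$ therefore has squared norm at least $\|\bg\|^2/n$. Hence
$W(\bg)\ge\beta a_1\|\bg\|/\sqrt n$, and Lemma~\ref{lem:center} gives
\[
-\bg^\top\bp\ge\frac{\beta}{2n^{3/2}}\|\bg\|=c\|\bg\|.
\]
Together with Lemma~\ref{lem:rules}(i), this proves admissibility.

Whenever Step 7 is reached, $\bx$ cuts $\cE$. This is clear if Step 6 made no update. Otherwise,
Lemma~\ref{lem:center} and \eqref{axes} give, at the new point,
\[
\bg^\top(\bx-\bz)\le\frac{n^2D^2}{4t}=\frac{Lr_*^2}{4n}
\le\frac{a_j\|\Pi_E\bg\|}{2n}\le\frac{W(\bg)}{2n}.
\]
If one call executes Step 7 $p$ times, Lemma~\ref{lem:cut} and \eqref{ball} yield
$e^{-p/(16n)}D^j\ge r_*^j$, so $p\le T-1$. A call therefore starts at most $T$ passes through
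Steps 4--7. Each pass makes one recursive call and at most one further update.

Let $U_j$ be the largest number of updates in a call of dimension at most $j$, including its
descendants. Then $U_1\le1$ and $U_j\le T(U_{j-1}+1)$. Since $T\ge2$, we have
$U_j+2\le T(U_{j-1}+2)$, which gives (i).

For (ii), \eqref{axes} shows that the radius passed to a recursive call is at most
$2\beta na=4n^{5/2}ca$. A call at depth $m$ thus has $a\le r_*$, and it returns at Step 1 by
\eqref{ball}. The same recurrence, started from zero at depth $m$, gives $2T^m$. For (iii), note
that $E'=\{0\}$.

Finally, $\R^n$ is always active, so the computation can end only through the stopping test. At
that point, convexity gives $f(\bx)-f^*\le\|\bg\|D\le\epsilon LD^2$.
\end{proof}

\section{Lower bound for nearly quadratic functions}\label{sec:lower}

We now show that the nesting in Algorithm 1 cannot be avoided.

\subsection{Frozen coordinates and traps}

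Fix an integer $0\le h\le n-2$ and a number $q\ge1$. Let $\Lambda$ be the diagonal matrix with
entries $\Lambda_{ii}=q^{\min\{i-1,h\}}$, and let $H=\Lambda^2$. We use the coordinates
$\by=\Lambda\bx$ and write
\[
f(\bx)=F(\Lambda\bx),\qquad
F\in\cQ:=\{F\in C^\infty(\R^n)\mid\|\nabla^2F-I\|\le0.1\text{ everywhere}\}.
\]
In these coordinates, the angle condition nearly freezes the first $j$ variables unless the
remaining partial derivatives are very small.

\begin{lem}\label{lem:freeze}
Suppose that \eqref{angle} holds. Let $\bg=\nabla F(\Lambda\bx^k)$ and $\bd=\Lambda\bp_k$. Then,
for $1\le j\le h$,
\[
cq\,\|P_j^\perp\bg\|\,\|P_j\bd\|\le\|\bg\|\,\|\bd\|.
\]
\end{lem}
\begin{proof}
We have $\|\nabla f(\bx^k)\|=\|\Lambda\bg\|\ge q^j\|P_j^\perp\bg\|$ and
$1=\|\Lambda^{-1}\bd\|\ge q^{1-j}\|P_j\bd\|$. Multiply these inequalities and use
$c\|\nabla f(\bx^k)\|\le-\bg^\top\bd$.
\end{proof}

We call $B(\bz,r)$ a \emph{$j$-trap} of $F$ if $\nabla^2F=I$ on this ball and
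$P_j^\perp\nabla F(\bz)=0$. Its center minimizes $F$ among the points with the same first $j$
coordinates, and
\begin{equation}\label{trap}
F(\by)=F(\bz)+\nabla F(\bz)^\top P_j(\by-\bz)+\tfrac12\|\by-\bz\|^2
\qquad\text{on }B(\bz,r).
\end{equation}
For a ball $B$ and a line $\ell$, a \emph{modification of $F$ in $B$ off $\ell$} is a function
$\tilde F\in\cQ$ such that $\tilde F-F$ has compact support in $B$ and vanishes on $\ell$.

\begin{lem}\label{lem:trap}
There is an absolute constant $\rho\in(0,10^{-3})$ with the following properties. Let
$B=B(\bz,r)$ be a $j$-trap of $F\in\cQ$, and let $\ell$ be a line.\\
(i) If $j\le n-2$, some modification of $F$ in $B$ off $\ell$ has a $j$-trap
$B(\bz',\rho r)\subset B\setminus\ell$ with $P_j\bz'=P_j\bz$.\\
(ii) If $j\le n-3$, $0<\theta\le\frac14$ and $\by\in B(\bz,(1-\theta)r)$, the modification can be
chosen to have, in addition, a $(j+1)$-trap $B(\bv,\theta\rho r)\subset B\setminus\ell$ with
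\[
P_{j+1}\bv=P_{j+1}\by,\qquad\|P_{j+1}(\bz'-\bv)\|\ge2\rho r.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

Part (i) moves a partial minimizer away from a line that has just been searched. Part (ii) also
places a new problem, with one free variable fewer, in the slice where the method has landed.

\subsection{Nested traps}

\begin{thm}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Let $0<c\le1$, and let
$0\le h\le n-2$ and $M\ge1$ be integers. There is a diagonal matrix $H$ with
\begin{equation}\label{Hbound}
I\preceq H\preceq c^{-2h}e^{C_1h^3M}I
\end{equation}
such that, for every method that is $c$-admissible on $\cF_H$ and every $K\ge0$, some
$f\in\cF_H$ satisfies
\begin{equation}\label{slow}
f(\bx^K)-f^*\ge\exp\big(-C_1(1+K/M^h)\big).
\end{equation}
\end{thm}
\begin{proof}
Set
\[
N=M^h,\qquad\theta=\frac1{4N},\qquad
\delta=\Big(\frac{\theta\rho^{M+1}}2\Big)^h,\qquad
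q=\frac1{c\delta^4},\qquad\xi=48\delta^3,
\]
and define $\Lambda$ and $H$ as above. Then \eqref{Hbound} follows from
\[
\ln\|H\|=2h\ln(1/c)+8h^2\big(\ln8+h\ln M+(M+1)\ln(1/\rho)\big).
\]
If $h\ge1$, then $\delta\le\theta\rho^2/2$, and so
\begin{equation}\label{xi}
\xi\le\theta\delta^2/20,\qquad N\xi\le\delta/80.
\end{equation}
We view the iterates $\by^k=\Lambda\bx^k$, the search lines and the sets $S_k$ in the
$\by$-coordinates.

\medskip
\emph{The construction.}
After $k$ steps, we hold a function $F\in\cQ$, on which the method generates
$\by^0,\dots,\by^k$, and a list of balls $B_j=B(\bz_j,r_j)$, $0\le j\le s$, with $s\le h$.
Initially, $F(\by)=\frac12\|\by-\be_1\|^2$, $s=0$ and $B_0=B(\be_1,1)$.

Run the method on $F$ for one more step. Let $\ell$ be its search line and $\by^{k+1}$ its new
iterate. There are two cases.
\begin{itemize}
\item A \emph{miss}: $\|\by^{k+1}-\bz_s\|\ge(1-\theta)r_s$. Keep $F$, and multiply $r_s$ by
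$1-2\theta$.
\item A \emph{hit} of $B_s$: $\|\by^{k+1}-\bz_s\|<(1-\theta)r_s$. Apply Lemma~\ref{lem:trap} to
$B_s$ and $\ell$, using (i) if $s=h$, and (ii) with $\by=\by^{k+1}$ if $s<h$. Replace $F$ by its
modification and $B_s$ by the new $s$-trap. If $s<h$, append the new $(s+1)$-trap to the list,
with age $0$.
\end{itemize}
The age of every entry that was already on the list then increases by one. If an entry $B_j$ with
$j\ge1$ has reached age $M^{h+1-j}$, delete it and all later entries. Deleting entries does not
change $F$.

Whenever $s\ge1$, let $R$ denote the radius of $B_0$ just before its latest hit. We prove the
following by induction on $k$.
\begin{itemize}
\item[(I1)] Each $B_j$ is a $j$-trap of $F$ contained in $B(\be_1,1)$, and the balls are pairwise
disjoint.
\item[(I2)] No $B_j$ meets $\{\by^0\}\cup S_0\cup\dots\cup S_{k-1}$. In particular, no $B_j$
contains an iterate.
\item[(I3)] For $1\le j\le s$,
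\[
\|P_j(\bz_{j-1}-\bz_j)\|\ge2r_{j-1},\qquad
\|P_j(\by^k-\bz_j)\|\le\operatorname{age}(B_j)\,\xi R.
\]
\end{itemize}
These hold for $k=0$. Assume that they hold after $k$ steps. By (I1), $\bz_0$ is the minimizer of
$F$ and $\|\bz_0\|\le2$, so the current objective belongs to $\cF_H$.

\medskip
\emph{Sizes of the traps.}
Suppose that $s\ge1$. An entry $B_j$ with $j\ge1$ is hit at most $M$ times. For $j=h$, this holds
because it lives for at most $M$ steps. For $j<h$, each hit creates an entry that prevents further
hits of $B_j$ for $M^{h-j}$ steps. The entry also suffers at most $N$ misses, and
$(1-2\theta)^N\ge\frac12$. Its initial radius is $\theta\rho$ times the radius of the ball whose
hit created it. Hence $r_j\ge(\theta\rho^{M+1}/2)^jR$. Since $r_0=\rho R$, we obtain
\begin{equation}\label{radii}
r_j\ge\delta R\qquad(0\le j\le s).
\end{equation}

All the balls on the list, and the iterate that last hit $B_0$, lie in one ball of radius $R$. The
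run is monotone, so that iterate and each later one, including $\by^{k+1}$, satisfy
\[
0.45\|\by-\bz_0\|^2\le F(\by)-F(\bz_0)\le0.55(2R)^2.
\]
Thus $\by^k$, $\by^{k+1}$ and all the $B_j$ lie in $U=B(\bz_0,3R)$. On $U$, we have
$\|\nabla F\|\le4R$.

\medskip
\emph{The search line meets at most the last trap.}
Let $1\le j\le s$. Since $F\in\cQ$, the vector $\nabla F(\by^k)-\nabla F(\bz_j)$ differs from
$\by^k-\bz_j$ by at most $0.1\|\by^k-\bz_j\|$. Using (I1)--(I3), \eqref{xi} and \eqref{radii}, we
find
\[
\|P_j^\perp\nabla F(\by^k)\|\ge0.9\|\by^k-\bz_j\|-\|P_j(\by^k-\bz_j)\|
\ge0.9\delta R-N\xi R\ge\delta R/2.
\]
Lemma~\ref{lem:freeze} now gives
\begin{equation}\label{drift}
\|P_j(\by-\by^k)\|\le\frac{4R}{cq\,\delta R/2}\cdot6R=\xi R
\qquad\text{for all }\by\in\ell\cap U.
\end{equation}
The age of $B_j$ is at most $N-1$, so these points satisfy $\|P_j(\by-\bz_j)\|\le N\xi R$. By (I3),
\[
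\|\by-\bz_{j-1}\|\ge2r_{j-1}-N\xi R\ge r_{j-1}.
\]
Therefore $\ell$ misses $B_0,\dots,B_{s-1}$.

\medskip
\emph{A miss preserves (I1) and (I2).}
We must show that the shrunken ball misses $S_k$. Let
$\by\in\ell\cap B(\bz_s,(1-2\theta)r_s)$. Choose $\by'$ on the segment from $\by$ to $\by^{k+1}$
with $\|\by'-\bz_s\|=(1-\theta)r_s$. By \eqref{trap},
\[
F(\by')-F(\by)\ge\tfrac12\theta(2-3\theta)r_s^2+\nabla F(\bz_s)^\top P_s(\by'-\by).
\]
The first term is at least $\frac58\theta r_s^2$. The second vanishes if $s=0$. If $s\ge1$, its
absolute value is at most $8\xi R^2\le\frac25\theta r_s^2$, by \eqref{drift}, \eqref{xi} and
\eqref{radii}. Hence $F(\by')>F(\by)$. Convexity on the segment gives $F(\by^{k+1})>F(\by)$, that
is, $\by\notin S_k$.

\medskip
\emph{A hit preserves the run, (I1) and (I2).}
The change in $F$ has compact support in the old ball $B_s$ and vanishes on $\ell$. By (I2), it
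vanishes near $\by^0,\dots,\by^k$ and on $S_0\cup\dots\cup S_k$. By (LOC), the iterates up to
$\by^{k+1}$ and the sets $S_0,\dots,S_k$ are the same for the modified function. The other traps
are disjoint from $B_s$, so they are unaffected. The new traps lie in $B_s\setminus\ell$, and in
case (ii) they are disjoint because their centers are at least $2\rho r_s$ apart.

\medskip
\emph{Both cases preserve (I3).}
While $B_j$ is on the list, $B_{j-1}$, $P_j\bz_j$ and $R$ do not change. For an existing entry, (I3)
therefore follows from \eqref{drift} with $\by=\by^{k+1}$. For a new entry, it is part of
Lemma~\ref{lem:trap}(ii). This completes the induction.

\medskip
\emph{Conclusion.}
Successive hits of $B_0$ are at least $N$ steps apart; this is trivial when $h=0$. After $K$
steps,
\[
r_0\ge\rho^{1+K/N}(1-2\theta)^K\ge\rho\,(\rho/2)^{K/N}.
\]
Since $\by^K\notin B_0$, the final function satisfies $F(\by^K)-\min F\ge0.45r_0^2$. This proves
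\eqref{slow} for a suitable absolute constant $C_1$.
\end{proof}

The matrix $H$ is chosen before the method, so the method may know it.

\section{Rate of convergence}\label{sec:rates}

\subsection{Convex functions}

\begin{thm}\label{thm:convex}
There is an absolute constant $C_0$ such that, for $0<c\le1$ and every integer $1\le m\le n-1$
with $\epsilon\le c^{2m-2}$,
\[
K(n,c,\epsilon)\ge\left\lfloor\frac{\ln(c^{2m-2}/\epsilon)}{C_0m^3}\right\rfloor^{m}.
\]
\end{thm}
\begin{proof}
Let $C_0=3C_1+4$, $h=m-1$, $V=\ln(c^{2h}/\epsilon)$ and $M=\lfloor V/(C_0m^3)\rfloor$. We may
assume that $M\ge1$. Take $H$ from Theorem~\ref{thm:lower}. Then $\cF_H\subset\Gamma(n,L,D)$ with
$L=1.1\|H\|$ and $D=5$. If a method reaches accuracy $\epsilon LD^2$ on this class in $K$ steps,
then \eqref{Hbound} and \eqref{slow} give
\[
e^{-C_1(1+K/M^h)}\le28\,e^{-V+C_1h^3M}.
\]
Hence $C_1K/M^h\ge V-C_1h^3M-C_1-4\ge C_1M$, and so $K\ge M^m$.
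\end{proof}

\begin{cor}\label{cor:main}
(i) For fixed $n\ge2$ and $c\in(0,1]$, we have $K(n,c,\epsilon)=\Omega(\log^{n-1}(1/\epsilon))$ as
$\epsilon\to0$. If $c\le\frac12n^{-3/2}$, then
$K(n,c,\epsilon)=\Theta(\log^{n-1}(1/\epsilon))$.\\
(ii) Let $\epsilon=e^{-(2C_0+2)n^3}$. Then $K(n,0,\epsilon)=O(n^5)$, whereas
$K(n,c,\epsilon)\ge2^{n-1}$ for all $c\in[e^{-n^2},1]$.\\
(iii) Let $0<\gamma\le1$ and $c=\epsilon^\gamma/(4n^3)$. Then
\[
K(n,c,\epsilon)\le3\big(16n^2\ln(\sqrt n/\epsilon)+1\big)^{\min\{n-1,\lceil1/\gamma\rceil\}}.
\]
For fixed $n$ and $\gamma$, we have $K(n,c,\epsilon)=\Omega(\log^m(1/\epsilon))$ as
$\epsilon\to0$, where $m=\min\{n-1,\lceil1/(2\gamma)\rceil\}$.
\end{cor}
\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:convex} with
$m=n-1$. In (ii), we use $\ln(c^{2m-2}/\epsilon)\ge2C_0n^3$.

In (iii), we have $4n^{5/2}c\le(\epsilon/\sqrt n)^\gamma$, so the upper bound follows from
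Theorem~\ref{thm:upper}(i) and (ii). The stated $m$ satisfies $(2m-2)\gamma<1$. Thus
$\ln(c^{2m-2}/\epsilon)$ has the order of $\ln(1/\epsilon)$, and Theorem~\ref{thm:convex} applies.
\end{proof}

The proximal point method has a rate on convex functions that does not depend on smoothness. The
argument in \cite{CHH} for a similar DPPM rate uses an inequality derived under an additional
condition relating the directions to a minimizer. Theorem~\ref{thm:lower}, with $h=1$ and $M=K$,
shows that no $c$-admissible choice of directions and parameters $t_k$ has such a rate when $c>0$
and $n\ge3$. For every $K\ge1$, there is a $C^\infty$ convex function with
$\operatorname{diam}\Omega_0\le5$ and $f(\bx^0)-f^*\le2.2$ on which $f(\bx^K)-f^*\ge e^{-2C_1}$.

\subsection{Strongly convex functions}

\begin{cor}\label{cor:strong}
Fix $n\ge2$ and $0<c\le\frac12n^{-3/2}$. Consider the $\mu$-strongly convex functions with
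$L$-Lipschitz gradient, where $\mu$ and $L$ are known and $\kappa=L/\mu$ is sufficiently large in
terms of $n$ and $c$. For $\epsilon\le1/\kappa$, the least number of steps in which a
$c$-admissible method can guarantee $f(\bx^K)-f^*\le\epsilon(f(\bx^0)-f^*)$ is
\[
\Theta\big(\log^{n-2}\kappa\cdot\log(1/\epsilon)\big).
\]
The lower bound holds for every fixed $c\in(0,1]$.
\end{cor}
\begin{proof}
For the lower bound, scale so that $\mu=0.9$. Apply Theorem~\ref{thm:lower} with $h=n-2$ and
$M=\lfloor\ln(c^{2h}\kappa/2)/(C_1n^3)\rfloor$. Then $\|H\|\le\kappa/2$, so $\cF_H$ lies in the
class. The initial gap is at most $2.2$, so \eqref{slow} forces
\[
K\ge M^{n-2}\Big(\frac1{C_1}\ln\frac1{2.2\epsilon}-1\Big).
\]

For the upper bound, consider a point $\bx$ with gradient $\bg\ne0$. Its level set has diameter at
most $D=2\|\bg\|/\mu$, and $f(\bx)-f^*\ge\|\bg\|^2/(2L)$. Thus $LD^2\le8\kappa^2(f(\bx)-f^*)$.
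Algorithm 1, started at $\bx$ with accuracy $1/(8\kappa^3)$, divides the gap by at least $\kappa$
in $O(\log^{n-1}\kappa)$ updates. Run it $\lceil\ln(1/\epsilon)/\ln\kappa\rceil$ times in
succession.
\end{proof}

The hard function depends on the number of steps. The corollary therefore limits uniform
guarantees, and does not exclude asymptotic superlinear convergence on an individual $C^2$
function.

\section{Conclusions}\label{sec:conclusions}

One-dimensional proximal steps can minimize a smooth convex function in a number of updates
polynomial in the dimension and in the number of digits. For admissible methods, a fixed angle
condition destroys this property. The optimal count becomes $\log^{n-1}(1/\epsilon)$, up to
factors depending on $n$ and $c$, when $0<c\le\frac12n^{-3/2}$. Letting $c$ decrease as a power of
the accuracy restores a polynomial bound.

Three questions remain. For $c>\frac12n^{-3/2}$ we prove only the lower bound, and we do not know
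whether it is attained. Our lower bound does not cover randomized methods. Nor does it cover
methods that choose directions using points off the search lines, or points on them that are
lower than the accepted one.

\appendix

\section{Lemma~\ref{lem:rules}}\label{app:rules}

We argue by induction along the run. If the two runs agree up to $\bx^k$, then they have the same
sets $S_0,\dots,S_{k-1}$, and so they choose the same direction and parameters. It remains to show
that they take the same step when $\tilde f=f$ on $S_k$.

The set $S_k$ is a line or a union of two closed half-lines. Hence $f$ and $\tilde f$ have the same
slope along the line at $\bx^{k+1}$. In (i), this slope determines whether $w_k$ satisfies the
optimality condition of the strictly convex problem \eqref{dppm}. In (ii), $S_k$ is the whole
line. In (iii), every trial point belongs to $S_k$.

For (iv), we show again that every trial point belongs to $S_k$. Parametrize the line so that
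$\varphi$, the restriction of $f$, has $\varphi(0)=f(\bx^k)$, $\varphi'(0)=-s$ and
$0.9\le\varphi''\le1.1$. Suppose that $u$ is accepted after $2u$ has been rejected. Then
\[
-2c_1su<\varphi(2u)-\varphi(0)\le-2su+2.2u^2,
\]
so $u>(1-c_1)s/1.1\ge\frac34s$. It follows that
\[
\varphi(2u)-\varphi(u)\ge\int_u^{2u}(-s+0.9v)\,dv=u(1.35u-s)>0.
\]
By convexity, the earlier trials $4u,8u,\dots$ have still larger values. \qed

\section{Lemma~\ref{lem:cut}}\label{app:cut}

After an affine change of variables, $\cE$ is the unit ball of $\R^j$, and the set in question lies
in $\{\|\bu\|\le1,\ u_1\le b\}$ with $b=1/(2j)\le\frac14$. On this set,
$\|\bu\|^2+b(u_1+1)(u_1-b)\le1$. Completing the square gives
\[
(1+b)\Big(u_1+\frac{b(1-b)}{2(1+b)}\Big)^2+\sum_{i=2}^ju_i^2
\le1+b^2+\frac{b^2(1-b)^2}{4(1+b)}\le1+\frac54b^2.
\]
If $\nu$ is the ratio of the volume of this ellipsoid to that of the ball, then
\[
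2\ln\nu\le\frac54jb^2-\ln(1+b)\le\frac58b-b+\frac{b^2}2\le-\frac b4.
\]
Thus $\nu\le e^{-1/(16j)}\le e^{-1/(16n)}$. \qed

\section{Lemma~\ref{lem:trap}}\label{app:trap}

Fix a smooth function $\psi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on
$[\frac12,\infty)$, and put $\chi(\by)=\psi(\|\by\|^2)$. The norms of $\nabla\chi$ and
$\nabla^2\chi$ are bounded independently of $n$. Choose an absolute constant
$0<\sigma\le\frac18$ with
\[
2\sigma\big(\sup\|\nabla\chi\|+\sup\|\nabla^2\chi\|\big)\le0.1,
\]
and set $\rho=\sigma^3/8$. We use two operations on a $j$-trap $B=B(\bz,r)$.

\medskip
\emph{Tilting.}
For a unit vector $\bu$ and $0\le b\le r$, let
\[
\tilde F(\by)=F(\by)-\sigma r\big(\bu^\top(\by-\bz)+b\big)\,\chi\Big(\frac{\by-\bz}r\Big).
\]
The added term has compact support in $B$, and its Hessian has norm at most $0.1$. Since
$\nabla^2F=I$ on $B$, we have $\tilde F\in\cQ$. The added term is affine on $B(\bz,r/2)$, and
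$\nabla\tilde F(\bz+\sigma r\bu)=\nabla F(\bz)$. Hence $B(\bz+\sigma r\bu,r/4)\subset B$ is a
$j$-trap of $\tilde F$.

\medskip
\emph{Dodging.}
Choose a unit vector $\bu\in\operatorname{span}\{\be_{n-1},\be_n\}$ orthogonal to the direction of
$\ell$. Choose its sign so that $\bu^\top(\by-\bz)=-b\le0$ on $\ell$. If $b>r$, then $\ell$ misses
$B$; keep $F$ and put $\bz'=\bz$. Otherwise, tilt with these $\bu$ and $b$, and put
$\bz'=\bz+\sigma r\bu$. The added term vanishes on $\ell$, and $\bz'$ is at distance at least
$\sigma r$ from $\ell$. In both cases, we obtain a modification in $B$ off $\ell$ with a $j$-trap
\[
B(\bz',\sigma r)\subset B\setminus\ell,\qquad P_{n-2}\bz'=P_{n-2}\bz.
\]
Since $\rho\le\sigma$, this proves (i).

\medskip
For (ii), put $a=\sigma^2r/2$. We first find a modification in $B$ off $\ell$, and a $j$-trap
$\hat B\subset B$ with center $\hat\bz$, such that $P_j\hat\bz=P_j\bz$ and the point
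$\hat\bv=\hat\bz+P_{j+1}(\by-\hat\bz)$ satisfies
\begin{equation}\label{prepare}
\|\hat\bv-\hat\bz\|\ge a,\qquad
B(\hat\bz,a/4)\cup B(\hat\bv,\theta a/4)\subset\hat B.
\end{equation}

If $\|P_{j+1}(\by-\bz)\|\ge a$, keep $F$ and take $\hat B=B$. Then \eqref{prepare} holds because
$\|\hat\bv-\bz\|<(1-\theta)r$.

Otherwise, dodge to obtain a trap $B(\bz_1,\sigma r)$ that misses $\ell$. Since $j+1\le n-2$, we
have $P_{j+1}\bz_1=P_{j+1}\bz$. Tilt this trap with $\bu=\be_{j+1}$ and $b=0$, which changes no
value on $\ell$. The resulting trap $\hat B$ has center $\hat\bz=\bz_1+2a\be_{j+1}$ and radius
$\sigma r/4\ge4a$. Now $a\le\|\hat\bv-\hat\bz\|\le3a$, so \eqref{prepare} holds again.

The two balls in \eqref{prepare} are disjoint. The first is a $j$-trap. The second is a
$(j+1)$-trap, because the Hessian is the identity on $\hat B$ and
$P_{j+1}^\perp(\hat\bv-\hat\bz)=0$. Dodge in each of them. This gives traps in $B\setminus\ell$
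with radii $\sigma a/4=\rho r$ and $\theta\rho r$. Dodging does not change the first $j+1$
coordinates of their centers, so the new centers $\bz'$ and $\bv$ satisfy
\[
P_j\bz'=P_j\bz,\qquad P_{j+1}\bv=P_{j+1}\by,\qquad\|P_{j+1}(\bz'-\bv)\|\ge a\ge2\rho r.
\]
This proves (ii). \qed

\end{document}
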